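# Catcher-Evader Games with Seekers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a catcher-evader game, a catcher and several types of opponent divide their resources among sites. The catcher wants to meet her opponents, and they all want to avoid her. We ask what happens when some types are *seekers*, who want to be found. With payoffs and per-site limits given as arbitrary binary rationals, we show that computing an exact Nash equilibrium is PPAD-complete even for a *constant* number of types: 26 evaders and 26 seekers. For every fixed number of types, we also give two algorithms. One is exact, and runs in polynomial time if seekers can reach only logarithmically many sites. The other is an additive fully polynomial-time approximation scheme for normalized games.

## 1 Introduction

Many games of resource allocation can be solved quickly because their payoffs are sums over targets. Examples include security games [Kiekintveld et al., 2009], even when the attacker has several resources [Korzhyk et al., 2011]. Li, Conitzer and Korzhyk [2016] introduced *catcher-evader* (CE) games as a common model for Bayesian security games and scored tests. A best response in a CE game is governed by one utility threshold. Once every player's threshold is known, the sites are coupled only by the requirement that each player's amounts add up.

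Li et al. observe that their utility functions still make sense if the sign restrictions are dropped, but they do not study the resulting games. Such games arise naturally. A ranger patrols for poachers, who avoid her, and for lost hikers, who look for her. An incumbent firm allocates capital among markets, facing entrants who avoid it and suppliers who follow it. We call an opponent of the second kind a *seeker*.

In this paper, we ask whether games with few types remain easy when some types are seekers. There is good reason to expect so. With a fixed number of types, the thresholds live in a space of fixed dimension, which has only polynomially many combinatorially different regions. Enumerating such regions solves markets with a fixed number of goods [Devanur and Kannan, 2008]. It also solves CE games with a fixed number of types, as long as seekers reach few sites (Theorem 1). Rounding gives an approximation scheme without that restriction (Theorem 2).

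Our main result is that the exact problem is nevertheless PPAD-complete with 52 types (Theorem 3). Each site is then described by a constant number of numbers, and the sites interact only through 53 linear equations.

The closest hardness results we know use much richer interactions. The reductions for normal-form games [Daskalakis et al., 2009; Chen et al., 2009] give each gate of a circuit its own payoff entries linking it to its neighbors. Mehta [2014] proves hardness when the sum of the two payoff matrices has constant rank, but the rank of each matrix is unrestricted. Chen et al. [2015] prove hardness at exponential precision for anonymous games with seven strategies, but each of their many players has a large payoff table. Conitzer [2026] asks about Bayesian security games with unboundedly many ordinary attacker types, a question we do not address.

Our reduction stores an entire computation in the *choice* among the several equilibria that a site with seekers can have. It borrows reversible simulation from Bennett [1973] and the digit encoding of Subset Sum from Karp [1972]. Sending invalid points back to the start of a path follows Hirsch et al. [1989], and our redundant measurements are in the spirit of the averaging of Daskalakis et al. [2009].

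## 2 Notation

We follow the notation of Li et al. The catcher is player $0$, the types are players $1,\dots,n$, and $\Psi$ is the set of sites. Player $i$ chooses amounts $x_{i,\psi}\in[0,\ell_{i,\psi}]$ that sum to the resource $r_i$, where $0\le r_i\le\sum_\psi\ell_{i,\psi}$. Write $x_{\Sigma,\psi}=\sum_{i\ge1}x_{i,\psi}$. The per-resource utilities are
$$\mu_{0,\psi}=b_{0,\psi}+d_{0,\psi}x_{\Sigma,\psi},\qquad \mu_{i,\psi}=b_{i,\psi}+d_{i,\psi}x_{0,\psi}\quad(i\ge1).$$
Player $i$ maximizes $\sum_\psi\mu_{i,\psi}x_{i,\psi}$. We omit utility terms that a player cannot influence. All data are rationals written in binary.

We always require $d_{0,\psi}>0$. Type $i$ is an *evader* if $d_{i,\psi}<0$ at every site, and a *seeker* if $d_{i,\psi}>0$ at every site. Every type is one or the other. The original CE games are those without seekers.

A feasible profile is a Nash equilibrium (NE) if and only if there are thresholds $\theta_0,\dots,\theta_n$ with
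$$\mu_{i,\psi}>\theta_i\ \Rightarrow\ x_{i,\psi}=\ell_{i,\psi},\qquad \mu_{i,\psi}<\theta_i\ \Rightarrow\ x_{i,\psi}=0. \tag{1}$$
An NE always exists. For given $\theta$, a *local equilibrium* at $\psi$ is a choice of amounts at $\psi$ satisfying (1). We write $t^+=\max(t,0)$, and $\operatorname{med}$ for the median of three numbers.

## 3 Computing Nash Equilibrium with Few Types

The two algorithms in this section use standard techniques. They show what a hardness proof has to exploit.

**Theorem 1.** *Fix $n$. If seekers have nonzero limits on at most $k$ sites, an exact NE can be computed in time $3^{(n+1)k}$ times a polynomial in the input size.*

*Proof.* At each site, ignore players whose limit there is $0$. Condition (1) places the point $(x_{i,\psi},\mu_{i,\psi}-\theta_i)$ on one of three pieces:
$$\{0\}\times(-\infty,0],\qquad [0,\ell_{i,\psi}]\times\{0\},\qquad \{\ell_{i,\psi}\}\times[0,\infty).$$
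A *pattern* chooses a piece for each player. Given a pattern at every site, finding an NE with those patterns is a linear program in $(x,\theta)$.

Fix $\theta$ and a site closed to seekers, and let $\Delta$ denote the difference between two local equilibria. Each product $\Delta x_i\Delta\mu_i$ is nonnegative by (1), while
$$\Delta x_0\Delta\mu_0+\sum_{i\ge1}\frac{d_0}{|d_i|}\Delta x_i\Delta\mu_i=0.$$
So all the products vanish. Any two of player $i$'s points therefore share a coordinate, and hence all of them lie on one piece. Thus a single pattern covers all local equilibria at this site.

The realizable combinations of signs of $x_i$, $\ell_i-x_i$ and $\mu_i-\theta_i$ depend on only two things. One is the order of $0$, $\ell_0$ and the numbers $(\theta_i-b_i)/d_i$ for $i\ge1$. The other is the position of $(\theta_0-b_0)/d_0$ among the subset sums of $\ell_1,\dots,\ell_n$. These comparisons define $O(|\Psi|)$ hyperplanes in $\mathbb R^{n+1}$.

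Enumerate the polynomially many faces of this arrangement. For each face, take a covering pattern at every site closed to seekers, and try all patterns at the other sites. One of the resulting linear programs is feasible, because an NE exists. ∎

**Theorem 2.** *Fix $n$, and suppose that all $\ell$, $|b|$ and $|d|$ are at most $1$. A profile in which no player can gain more than $\epsilon$ can be computed in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Take an NE with thresholds in $[-n-1,n+1]$, and round its amounts and thresholds down to multiples of $\delta$. Player $i$'s total is then in $[r_i-|\Psi|\delta,r_i]$. Moreover, $x_{i,\psi}>\ell_{i,\psi}-\delta$ whenever $\mu_{i,\psi}-\theta_i>(n+1)\delta$, and $x_{i,\psi}=0$ whenever $\mu_{i,\psi}-\theta_i<-(n+1)\delta$.

We can find a grid profile with these properties by trying every grid vector $\theta$ and running a dynamic program over the sites that records the $n+1$ totals. Then add the missing resources anywhere within the limits. Player $i$ can gain at most
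$$\sum_\psi\big[(\mu_{i,\psi}-\theta_i)^+(\ell_{i,\psi}-x_{i,\psi})+(\theta_i-\mu_{i,\psi})^+x_{i,\psi}\big].$$
Each term is $O(n\delta)$ before the addition and $O(n|\Psi|\delta)$ after it. Take $\delta$ to be a small multiple of $\epsilon/(n|\Psi|^2)$. ∎

## 4 Complexity of Nash Equilibrium with Seekers

We reduce from End-of-Line, the defining problem of PPAD [Papadimitriou, 1994]. Its input is a pair of circuits $S,P$ on bit strings with $P(0)=0\ne S(0)$. A solution is a string $u$ with $P(S(u))\ne u$, or a string $u\neq0$ with $S(P(u))\ne u$.

The catcher's amounts at $m$ sites will act as switches. One weighted sum of the switches reveals whether they spell a valid snapshot of a reversible computation. The game pushes a valid snapshot toward a neighboring one and resets an invalid snapshot, so that only the end of a computation can be at rest. The main difficulty is to exclude equilibria in which a switch is partway between its settings.

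### 4.1 Reducing from End-of-Line

A *state* is a vector $s\in\{-1,0,1\}^m$. An *instruction* does one of three things:

- it *raises* one switch, pushing it toward $1$;
- it *lowers* an interval of switches, pushing each toward $-1$; or
- it is *idle*.

An instruction *disturbs* switch $j$ of $s$ if it pushes $j$ toward a value other than $s_j$. A *code* is a function $g(s)=\sum_jg_j(s_j)$ with integer terms such that $g_j(0)\ge g_j(\pm1)$.

**Lemma 1.** *From an End-of-Line instance we can construct, in polynomial time, the following objects.*

- *A long code $\hat g$ and a list of integers. Call $s$ **valid** if $\hat g(s)$ is on the list.*
- *A short code $g$ with polynomially bounded terms, and a table that gives, for valid $s$, a forward and a backward instruction as a function of $g(s)$.*
- *A valid state $s^*\in\{-1,1\}^m$ whose backward instruction is idle.*

*They have the following properties.*

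*(a) Every non-idle instruction of a valid state disturbs some switch. If it disturbs $j$, then setting $s_j=0$ gives a valid state.*

*(b) Let $s'$ be valid with $s'_j=0$, and obtain $s$ by changing this entry to $\pm1$. Then $s$ is valid. In each direction, either $s$ and $s'$ have the same instruction, or the instruction of $s'$ pushes $j$ toward $s_j$ and that of $s$ does not push $j$.*

*(c) A solution can be read from any valid state whose forward instruction is idle, and from any valid state other than $s^*$ whose backward instruction is idle.*

*Proof.* **The program.** Let $C$ be a circuit that computes $S(u)$, $P(u)$ and the bits
$$\mathrm{out}(u)=[P(S(u))=u],\qquad \mathrm{in}(u)=[S(P(u))=u].$$
We may assume that gates have fan-in at most two, every input feeds a gate, and every output is a gate. Take two copies, with inputs $u$ and $v$, and with a Boolean variable for each input bit and gate. Let $C(u)$ and $C(v)$ be their sets of gate equations.

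Starting from $C(u)$, edit a set of constraints as follows, one constraint per *step*. Gate equations are added in topological order and removed in reverse order.

1. Add $\mathrm{out}(u)=1$.
2. Add the equations $v_i=S(u)_i$, and then $C(v)$.
3. Add $\mathrm{in}(v)=1$ and the equations $u_i=P(v)_i$.
4. Remove $\mathrm{out}(u)=1$ and the equations $v_i=S(u)_i$.
5. Remove $C(u)$, and then the equations $u_i=P(v)_i$.
6. Remove $\mathrm{in}(v)=1$.
7. Add the equations $u_i=v_i$, and then $C(u)$. Remove $C(v)$, and then the equations $u_i=v_i$.

This returns to $C(u)$, so the program is cyclic. Each constraint has at most three variables.

Read each step in the direction in which it adds its constraint. It then either *defines* one new variable from variables that already occur, or *tests* variables that already occur. The tests are in lines 1, 3, 4 and 6. Those in lines 3 and 4 cannot fail, since
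$$\mathrm{out}(u)=1,\ v=S(u)\iff \mathrm{in}(v)=1,\ u=P(v).$$
A failure in line 1 gives a solution $u$. A failure in line 6, read backward, gives a solution $v$ unless $v=0$.

**Cells.** A *wire* is a pair $(\phi,w)$, where $w$ is a variable of the constraint $\phi$. We group switches into *cells*, each occupying an interval of indices. The cell of a constraint has one switch per satisfying assignment of that constraint, and *carries* all its wires. A cell of a variable has one switch per value, and carries a specified set of that variable's wires.

A *layout* is a set of cells. Between steps, the layout contains the cells of the current constraints. For each variable occurring in them, it also contains a cell carrying exactly that variable's wires to those constraints.

We split a step that adds $\phi$ into *moves*, each inserting or deleting one cell:

- For each old variable $w$ of $\phi$ in turn, delete its cell, and then insert a cell that also carries $(\phi,w)$.
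- Insert the cell of $\phi$.
- If $\phi$ defines a new variable $w$, insert a cell for $w$ carrying $(\phi,w)$.

A removal is the reverse sequence.

Finally, number these moves cyclically and add one-switch *clock* cells. Clock $t$ is present during move $t$. After that move, we insert clock $t+1$ and then delete clock $t$. Now all layouts in the cycle are distinct, and consecutive moves involve different cells. Only polynomially many cells are used.

**Snapshots.** A *snapshot* of a layout is a satisfying assignment of its constraints. We identify it with the state in which the matching switch of each cell in the layout is $1$ and all other switches are $-1$.

The *signature* of an arbitrary state has three kinds of coordinates:

1. For each cell, the number of its switches at $1$.
2. For each wire $(\phi,w)$, the sum of the values given to $w$ by switches at $1$ in the cell of $\phi$, minus the same sum over variable cells carrying the wire.
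3. For each switch $j$, the indicator of $s_j=0$.

A wire is *loose* if exactly one cell of the layout carries it. At most three variables have loose wires, and the signature of a snapshot is determined by its layout and their values. For each layout, list the at most eight resulting signatures.

Every state with a listed signature is a snapshot. Indeed, it has no zero entry and selects exactly one switch in each cell of the layout. If a variable has a cell, that cell carries its wires to all present constraints, so the wire coordinates force agreement. If it has no cell, then its wires to these constraints are loose and all show the same listed value.

**Instructions.** If the next move in a given direction deletes a cell, the instruction lowers that cell. If it inserts a cell, at most one switch of that cell extends the snapshot, and the signature determines which. For a variable cell, this is because the variable has a loose wire. For a constraint cell, all its variables have loose wires, except possibly one that it defines. The instruction raises this switch, or is idle if a test fails.

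Let $s^*$ be the snapshot with $v=0$ at which line 6 fails backward.

We also list the signatures of *midpoints*. A midpoint is obtained from a snapshot with an instruction "raise $j$" by setting $s_j=0$. It keeps that instruction in the same direction, and in the opposite direction it lowers the cell of $j$. Every state with such a signature is a midpoint, since changing its zero to $-1$ gives a state with the signature of the snapshot.

The valid states will be the snapshots and midpoints. A non-idle instruction disturbs exactly the switch of its move, which gives (a). A midpoint shares each instruction with the endpoint from which the move starts in that direction. The instruction at the other endpoint is idle or concerns a different cell, which gives (b). Our discussion of tests gives (c).

**Codes.** Both codes are linear functions of the signature, with the third kind of coordinate ordered last. For $\hat g$, take the coefficients to be successive powers of $2m+1$. All coordinates lie in $[-m,m]$, so $\hat g$ determines the signature.

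For $g$, we need only separate the $L$ listed signatures. Choose the coefficients in order. Each pair of signatures excludes at most one value, at the last coordinate where they differ. So any $L^2$ consecutive integers contain a permissible choice. Choose the coefficients of the third kind larger than the sum of the absolute values of those of the first two kinds. Both codes then satisfy the required inequality. ∎

### 4.2 Adding Feedback

We next let the switches move continuously. Place switch $j$ at the point $40j$ on a line, and represent each instruction by two pointers $(p,q)$:

| Instruction | $(p,q)$ |
|---|---|
| raise $j$ | $(40j-20,\ 40j+20)$ |
| lower $j,\dots,j'$ | $(40j'+20,\ 40j-20)$ |
| idle | $(20,20)$ |

The instruction pushes $j$ toward $1$ exactly when $p<40j<q$, and toward $-1$ exactly when $q<40j<p$.

Define a curve $\Gamma:\mathbb R\to\mathbb R^2$ as follows. For a table entry $c$ with backward pointers $(p^b,q^b)$ and forward pointers $(p^f,q^f)$, its values at $4c-1$, $4c-\frac13$, $4c+\frac13$ and $4c+1$ are
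$$(p^b,q^b),\quad(q^b,q^b),\quad(q^f,q^f),\quad(p^f,q^f).$$
Interpolate linearly, and extend by constants at the two ends. Also let $W(q)=40m(1-D(q))^+$, where $D(q)$ is the distance from $q$ to the nearest odd multiple of $20$.

The unknowns are *positions* $z\in[-10,10]^m$, a *mode* $h\in[-3,1]$, and real *readings* $y_0,\dots,y_6$. They determine
$$\begin{aligned}
(p_k,q_k)&=\Gamma(4y_k+\max(h,-1))\qquad(k=1,2,3),\\
\tilde p&=\operatorname{med}(p_1,p_2,p_3),\qquad q=\operatorname{med}(q_1,q_2,q_3),\\
p&=q+\operatorname{med}(\tilde p-q,-W(q),W(q)),\\
t_j&=\operatorname{med}(p-40j,\ 40j-q,\ 0),\\
V&=y_4+y_5+y_6-\tfrac32-2\min\big(y_0,(-1-h)^+\big).
\end{aligned}$$
Here $t_j$ is the tipping point of switch $j$. Mode $1$ runs the program forward, modes at most $-1$ run it backward, and mode $-3$ resets it. Since $p$ lies between $q$ and $\tilde p$,
$$t_j>0\ \Rightarrow\ q<40j<\tilde p,\qquad t_j<0\ \Rightarrow\ \tilde p<40j<q. \tag{2}$$

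For $k=1,\dots,6$, the *view* $s^k$ is the state with $s^k_j=\operatorname{sign}z_j$ if $|z_j|>k$, and $s^k_j=0$ otherwise. It is *clean* if every $|z_j|$ differs from $k$ by at least $0.1$. A *rest point* is a choice of the unknowns satisfying four conditions.

- **(R1)** We have $y_4,y_5,y_6\in[0,1]$. If view $k\le3$ is clean, then $y_k=g(s^k)$. If view $k\ge4$ is clean, then $y_k$ is $1$ if $s^k$ is valid and $0$ otherwise.
- **(R2)** We have $y_0\ge0$. If $z=10s^*$, then $y_0=0$. If $s^*_jz_j<6.9$ for some $j$, then $y_0\ge1$.
- **(R3)** For $\sigma=\pm1$, the inequality $\sigma(z_j-t_j)>0.1$ implies $z_j=10\sigma$, provided that $h\ge-2$ or $\sigma=s^*_j$. If $h=-3$, then $z=10s^*$.
- **(R4)** If $V>0.1$, then $h=1$. If $V<-0.1$, then $h=-3$.

**Lemma 2.** *At every rest point, a solution of the End-of-Line instance can be read from one of $s^1,s^2,s^3$.*

*Proof.* *Step 1: $y_0\ge1$ whenever $h\le-1$, and $h>-2$.*

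Suppose that $h\le-1$ and $y_0<1$. By (R2), all views are clean and equal $s^*$. The pointers are therefore idle, and $t=0$. Now (R3) gives $z=10s^*$. Hence $y_0=0$ and $V=3/2$, so $h=1$, a contradiction.

If $h\le-2$, then $y_0\ge1$ gives $V\le-1/2$. So $h=-3$, $z=10s^*$ and $y_0=0$, again a contradiction.

*Step 2: at most one view is not clean.*

Call $j$ *moving* if $0.1<|z_j|<10$. By (R3), a moving switch has $|z_j-t_j|\le0.1$. Thus $t_j$ has the sign of $z_j$, and $0<|t_j|<11$.

If $W(q)=0$, then $p=q$ and $t=0$, so no switch is moving. Otherwise $|40j-q|>19$ for all $j$. A moving switch then has $t_j=p-40j$, and $|p-40j|<11$ holds for at most one $j$. So at most one switch is moving. The claim follows, and the views agree on all other switches.

*Step 3: all six views are valid.*

Since $h\ne-3$, we have $V\ge-0.1$, and so $y_4+y_5+y_6\ge1.4$. By Step 2, some clean view $k\ge4$ is valid. If all views coincide, we are done.

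Otherwise there is a moving switch $j$, and there are two different views: $s$ with $s_j=\operatorname{sign}z_j$, and $s'$ with $s'_j=0$. If $s^k=s'$, then $s$ is valid by Lemma 1(b).

If $s^k=s$, then $|z_j|>4$, so views 1, 2 and 3 are clean and equal $s$. Thus $(\tilde p,q)$ lies on the part of $\Gamma$ belonging to $g(s)$. Because $t_j$ has sign $s_j$, (2) shows that an instruction of $s$ pushes $j$ toward $-s_j$. So $s'$ is valid by Lemma 1(a).

*Step 4: one of the first three views gives a solution.*

We now know that $y_4+y_5+y_6\ge2$. If $h\ge-1$, then $V\ge1/2$ and $h=1$. So either $h=1$ or $h<-1$. Consider forward instructions in the first case and backward instructions in the second. Choose two clean views among the first three. For each, $(p_k,q_k)$ is exactly the pointer pair of its instruction.

Suppose the two instructions differ. The views must then be $s$ and $s'$ as in Step 3, with a moving switch $j$. Assume $s_j=1$; the other case is symmetric. By Lemma 1(b), the pointers of $s'$ satisfy both $p_k<40j$ and $q_k>40j$, and those of $s$ satisfy at least one of these inequalities. That inequality also holds for the corresponding median. By (2), $t_j\le0$. But $j$ is moving and $z_j>0$, a contradiction.

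So the instructions agree, and $(\tilde p,q)$ is their pointer pair. Then $W(q)=40m$ and $p=\tilde p$. If the instruction pushes a switch $j$ toward $\sigma$, then $\sigma t_j\le-20$, so $z_j=10\sigma$ by (R3). It therefore disturbs no switch, and is idle by Lemma 1(a).

Lemma 1(c) now gives a solution, unless $h<-1$ and the view is $s^*$. In that case $t=0$ and no switch is moving. Hence $z=10s^*$ and $y_0=0$, contrary to Step 1. ∎

### 4.3 Reducing to CE Games

We build a game whose equilibria are rest points, with $h=\theta_0$. Unmentioned limits are $0$. Coefficients $d$ that have no effect are given the required sign. Throughout, we consider an NE together with thresholds satisfying (1).

**Sites.** A site has a *radius* $R_\psi\ge0$, a *weight* $\lambda_\psi>0$ and a *quota* $\tau_\psi$. Set $\ell_{0,\psi}=2\lambda_\psi R_\psi$, and call $z=x_{0,\psi}/\lambda_\psi-R_\psi$ its *position*. Unless stated otherwise, $\mu_{0,\psi}=(x_{\Sigma,\psi}-\tau_\psi)/\kappa$ for a tiny $\kappa>0$. We will ensure separately that $h\in[-3,1]$. Then
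$$x_{\Sigma,\psi}>\tau_\psi+3\kappa\ \Rightarrow\ z=R_\psi,\qquad x_{\Sigma,\psi}<\tau_\psi-3\kappa\ \Rightarrow\ z=-R_\psi. \tag{3}$$

**Registers.** A *register* consists of one evader, one seeker and a *home* site of radius $R$. At home, the evader's per-resource utility is $-z$ and the seeker's is $z$. The home position $\rho$ is the register's *value*. The total amount $\Lambda$ that the pair places elsewhere is its *outlay*.

Let $M$ exceed the sum of the pair's limits away from home. Give each of the two players resource $2M$ and home limit $3M$. Their home amounts are strictly between $0$ and $3M$, so their thresholds are $-\rho$ and $\rho$. For any desired *target* $T$, the home quota $4M-T$ gives
$$\Lambda<T-3\kappa\ \Rightarrow\ \rho=R,\qquad \Lambda>T+3\kappa\ \Rightarrow\ \rho=-R. \tag{4}$$

At any other site, a register may have one *left load* and one *right load*. Each has a *size*, which is the limit of the player concerned, and a *cut* $\alpha+\beta\rho$ with $\beta>0$.

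- For a left load, the evader has utility $(\alpha-z)/\beta$. The load is full when $z$ is below the cut and empty when $z$ is above it.
- For a right load, the seeker has utility $(z-\alpha)/\beta$. The load is full when $z$ is above the cut and empty when $z$ is below it.

A *fixed cut at $\alpha$* uses a $\beta$ so small that the cut stays within any tolerance we need, and always within $0.01$, of $\alpha$. A *rung at $t$* is a site of radius $0$ with a left load whose cut is $\rho-t$. It is full if $\rho>t$ and empty if $\rho<t$.

One register, the *dump*, supplies only loads with fixed cuts. Its value and target are irrelevant.

**Lemma 3.** *Let $R$ and $1/\eta$ be polynomially bounded, with $\eta\le1/2$, and let $0<\gamma\le1$. Let $F=\sum_k f_k(\rho_k)$ be a sum over a constant number of source registers, where the $f_k$ are explicit piecewise linear functions with polynomially bounded slopes. With polynomially many new sites and small enough $\kappa$, we can add*
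$$\mathrm{const}+\gamma(\rho-F)+O(\gamma\eta)$$
*to the outlay of another register with value $\rho$, while adding only $\mathrm{const}+O(\gamma\eta)$ to the outlay of each source.*

*Proof.* Rungs of size $\gamma\eta$, spaced $\eta$ apart across $[-R,R]$, supply the term $\gamma\rho$.

Approximate $-f_k$ on $[-R,R]$ within $O(\eta)$ by a step function whose jumps are $\pm\eta$ and lie on a grid of inverse polynomial spacing. For each jump, create a site of radius $R+1$ and quota $1$. There the source has a left load of size $2$ with cut $\rho_k$. The receiving register has a load of size $\gamma\eta$ with a fixed cut at the jump. This is a right load for an upward jump and a left load for a downward one.

If $z<\rho_k$, the site holds at least $2$, so (3) gives $z=R+1$, which is impossible. If $z>\rho_k$, it holds at most $1/2$, so $z=-R-1$, which is also impossible. Hence $z=\rho_k$, and the site holds $1\pm3\kappa$. With tolerances below a third of the grid spacing, $\rho_k$ is within tolerance of at most one jump. The receiver's loads therefore total $\mathrm{const}-\gamma f_k(\rho_k)+O(\gamma\eta)$.

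To cancel the effect on the source, duplicate each site, replacing the receiver's load by a load of the dump on the opposite side of the same fixed cut. The two small loads total exactly $\gamma\eta$, except at no more than one jump. The source supplies the rest of both quotas. Its total is therefore constant up to $\gamma\eta$, plus $3\kappa$ per site. ∎

**Lemma 4.** *We can construct, in polynomial time, a game with 26 evaders and 26 seekers in which every NE yields a rest point.*

*Proof.* We use the registers of Table 1. In it, $e=-11+22(-2-h)^+$ is the *reset level*.

| Registers | Number |
|---|---|
| Inputs for $h,y_0,y_1,y_2,y_3$ | 5 |
| Testers for $y_4,y_5,y_6$ | 3 |
| $4y_k+\max(h,-1)$ for $k=1,2,3$ | 3 |
| Auxiliaries for the medians $\tilde p$ and $q$ | 6 |
| $q$, $\ \tilde p-q-W(q)$, $\ q-\tilde p-W(q)$ | 3 |
| $y_0-(-1-h)^+$ | 1 |
| Outputs $p$, $-q$, $e$, $V$ | 4 |
| Dump | 1 |

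*Table 1: The 26 registers.*

**The catcher.** Give the home of $V$ weight $1$. Give all other sites weights so small that their catcher limits total at most $0.01$. Then add two *spare* sites, open only to the catcher, with utilities $1$ and $-3$ and with limit $2R$ each. Set $r_0=3R$.

If $\rho_V$ is the value of the register for $V$, the spare sites together hold between $2R-\rho_V-0.01$ and $2R-\rho_V$. They are neither both empty nor both full, so $h\in[-3,1]$, as promised. If $\rho_V>0.05$, the first is not full, so $h=1$. If $\rho_V<-0.05$, the second is not empty, so $h=-3$.

**Switches.** Let $\omega=1/(300m)$. Switch $j$ is a site of radius $10$ with position $z_j$. It has three right loads of size $\omega$. Two come from the output registers for $p$ and $-q$, with intended cuts $p-40j$ and $40j-q$. The third comes from the dump and has a fixed cut at $0$.

The site also has a *reset load* of size $3\omega$ with intended cut $e$. If $s^*_j=1$, this is a left load and the quota is $3\omega/2$. If $s^*_j=-1$, it is a right load and the quota is $9\omega/2$.

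**Inputs.** For $k=1,2,3$, the register for $y_k$ has two loads at switch $j$:

- a right load of size $\omega'(g_j(0)-g_j(-1))$ with a fixed cut at $-k$;
- a left load of size $\omega'(g_j(0)-g_j(1))$ with a fixed cut at $k$.

If view $k$ is clean, these loads total $\mathrm{const}+\omega'g(s^k)$ over all switches. We define $y_k$ in every case by writing their total as $\mathrm{const}+\omega'y_k$. The testers have the same loads for $k=4,5,6$, with $\hat g$ and $\zeta$ in place of $g$ and $\omega'$.

The register for $y_0$ has a load of size $\omega'$ with a fixed cut at $7s^*_j$. It is a left load if $s^*_j=1$ and a right load otherwise. Writing their total as $\omega'y_0$ gives (R2).

Choose $\omega'$ inverse polynomial and $\zeta$ exponentially small, so that all these measuring loads have total size at most $\omega/4$ at each switch.

The register for $h$ has one site of radius $R+1$ with $\mu_0=x_\Sigma-5$. There it has a left load of size $10$ whose cut is its own value. As in Lemma 3, the position equals the cut. The catcher is therefore indifferent, and the load holds exactly $5+h$.

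**Testers.** Let $B_1<\dots<B_{2L}$ be the numbers $-c\pm\frac13$ for the $L$ integers $c$ on the list. Choose $B_0$ and $B_{2L+1}$ at least $1$ below and above these numbers and all values of $-\hat g$. Give each tester a rung of size $\zeta(B_t-B_{t-1})$ at each $t=1,\dots,2L+1$.

Write the total in the rungs as $\zeta(B-B_0)$. Then $\rho<t$ implies $B\le B_{t-1}$, and $\rho>t$ implies $B\ge B_t$.

A tester will be a source only for $V$, with $\gamma=\zeta$. If its view is clean, its outlay is therefore
$$\mathrm{const}+\zeta\big(B+\hat g(s^k)\big)+O(\zeta\eta).$$
Take this constant as its target. The integer $-\hat g(s^k)$ lies in some interval $(B_{t-1},B_t)$, at distance at least $1/3$ from both ends. For small $\eta$ and $\kappa$, (4) forces $\rho=t$. Moreover, $t$ is even exactly when $s^k$ is valid. Define $y_k$ to be the distance from $\rho$ to the nearest odd integer. This completes (R1).

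**Arithmetic.** Apply Lemma 3 to each input register with $F=0$ and $\gamma=1$. Its outlay becomes $\mathrm{const}+\rho+I+O(\eta)$, where $I$ is its total load at the switches, or $5+h$. Taking the constant as target, (4) gives $\rho=-I+O(\eta)$. Thus $h,y_0,\dots,y_3$ can be recovered by affine maps with polynomially bounded slopes.

Apart from the inputs, testers and dump, every quantity in Table 1 is a sum of one-variable piecewise linear functions of earlier registers. For a median of $a_1,a_2,a_3$, use the three auxiliaries
$$A_1=a_1-a_2,\qquad A_2=a_1-A_1^+-a_3,\qquad A_3=a_3-a_2-A_1^+.$$
The median is $a_3+A_2^+-A_3^+$. For $p$ and $V$, use
$$p=\tilde p-(\tilde p-q-W(q))^++(q-\tilde p-W(q))^+,\qquad \min(a_1,a_2)=a_1-(a_1-a_2)^+.$$
All values and slopes are polynomially bounded, because $\Gamma$ uses only the short code. Choose $R$ polynomial and larger, by at least $2$, than $2L+1$ and the absolute values of all these quantities.

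Apply Lemma 3 to each of these registers, with $\gamma=\zeta$ for $V$ and $\gamma=1$ otherwise. Take the constant term of the outlay as the target. By (4), each register has $\rho=F+O(\eta)$. The outputs $p$, $-q$ and $e$ have a further error of at most $3\omega m=0.01$ from their loads at the switches, but they are not sources for any register.

The computation has constant depth. An inverse polynomial $\eta$ therefore puts all four outputs within $0.02$ of their intended values. Choose $\kappa$ last, so that $3\kappa|\Psi|\le\zeta\eta$. All numbers have polynomially many bits.

**The remaining conditions.** Our analysis of the spare sites now gives (R4).

For (R3), if $z_j>t_j+0.1$, at least two of the three loads of size $\omega$ are full. If $z_j<t_j-0.1$, at least two are empty. When $h\ge-2$, we have $e=-11$, so the reset load is empty if $s^*_j=1$ and full if $s^*_j=-1$. In either case the total differs from the quota by at least $\omega/4$ in the required direction, and (3) applies.

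When $h<-2$, the reset load can only shift the total in the direction of $s^*_j$, so the implication for $\sigma=s^*_j$ survives. When $h=-3$, we have $e=11$. The site then holds at least $3\omega$ if $s^*_j=1$, and at most $13\omega/4$ if $s^*_j=-1$. Hence $z_j=10s^*_j$. ∎

We can now prove the main result.

**Theorem 3.** *Computing an exact NE of a CE game with seekers, with rational data in binary, is PPAD-complete. This holds even if there are exactly 26 evaders and 26 seekers.*

*Proof.* Hardness follows from Lemmas 1, 2 and 4, since the views can be read from the catcher's amounts at the switches.

For membership, let $\Theta$ exceed every possible $|\mu_{i,\psi}|$. Consider the map
$$x_{i,\psi}\mapsto\operatorname{med}(0,\ x_{i,\psi}+\mu_{i,\psi}-\theta_i,\ \ell_{i,\psi}),\qquad
\theta_i\mapsto\operatorname{med}\Big(-\Theta,\ \theta_i+\sum_\psi x_{i,\psi}-r_i,\ \Theta\Big).$$
Its fixed points satisfy (1). They satisfy player $i$'s resource constraint when $|\theta_i|<\Theta$. They also do so when $\theta_i=\pm\Theta$, because the amounts are then all zero or all full, and $0\le r_i\le\sum_\psi\ell_{i,\psi}$.

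This is a self-map of a box, computed by a circuit of addition, minimum, maximum and multiplication by rational constants. Finding an exact fixed point of such a map is in PPAD [Etessami and Yannakakis, 2010]. ∎

## 5 Future Research

We have not tried to minimize the number of types, and we do not know the smallest number for which the problem is hard. It would be particularly interesting to settle the case of one evader and one seeker.

Our reduction also uses limits of very different sizes. In a game that comes from a Bayesian security game, each type has the same limit at every site. Whether hardness persists for a constant number of types under that restriction remains open. By Theorem 2, a proof would still have to rely on high numerical precision, unless every problem in PPAD can be solved in polynomial time.

## References

- C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17(6), 1973.
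- X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), 2009.
- X. Chen, D. Durfee, and A. Orfanou. On the complexity of Nash equilibria in anonymous games. In *STOC*, 2015.
- V. Conitzer. Open problem: Computing Bayes-Nash equilibrium in simple security games. arXiv:2610.08796, 2026.
- C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39(1), 2009.
- N. R. Devanur and R. Kannan. Market equilibria in polynomial time for fixed number of goods or agents. In *FOCS*, 2008.
- K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6), 2010.
- M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4), 1989.
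- R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
- C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez, and M. Tambe. Computing optimal randomized resource allocations for massive security games. In *AAMAS*, 2009.
- D. Korzhyk, V. Conitzer, and R. Parr. Security games with multiple attacker resources. In *IJCAI*, 2011.
- Y. Li, V. Conitzer, and D. Korzhyk. Catcher-evader games. In *IJCAI*, 2016. arXiv:1602.01896.
- R. Mehta. Constant rank bimatrix games are PPAD-hard. In *STOC*, 2014.
- C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48(3), 1994.
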